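# The Exact Uniform Minimax Error for the Conditional Distribution Function with Surrogate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the conditional distribution function of a scalar response given a functional covariate, when a surrogate is recorded on $N$ units and the true response on only $n$ of them. The target is Hölder in the covariate, with known exponent and constant. We construct a kernel estimator and a uniform confidence band that is valid for every surrogate. Its uniform almost complete rate needs no entropy condition and improves with the predictive accuracy of the surrogate. The main result determines the minimax uniform error, at confidence level $1-n^{-\beta}$, up to a factor $1+o(1)$. It requires a Hölder exponent at most one, regular small ball probabilities, and an error that is small compared with the ratio of $n$ to the effective sample size. The exact error has two regimes, and for accurate surrogates it can exceed the value suggested by the effective sample size. The estimator approaches this error arbitrarily closely without knowing the accuracy of the surrogate or the law of the covariate.

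**Keywords:** Functional data; Conditional distribution function; Surrogate data; Exact minimax constant; Confidence band; Conditional quantile

**MSC 2010 No.:** 62G05, 62G15, 62G20

## 1. Introduction

Conditional quantiles and prediction intervals are read from the conditional distribution function. Their use calls for error bounds that hold at all covariate values and all thresholds at once.

For functional covariates, the kernel theory is presented in Ferraty and Vieu (2006). Ferraty et al. (2010) obtained uniform rates under entropy conditions, and Chagny and Roche (2014) obtained pointwise and integrated minimax rates. For real covariates, exact constants are known in several uniform estimation problems: see Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999), Bertin (2004) and Gaïffas (2007). These works concern fully observed samples.

An expensive response is often measured only on a validation sample and replaced elsewhere by a surrogate. Kernel regression for such data was studied by Wang (2006) and, with a functional covariate, by Ibrahim et al. (2020). For the conditional distribution function, Metmous et al. (2021, Theorem 4.1) state the uniform almost complete bound

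$$h_K^{A_1}+h_H^{A_2}+a_n^{A_1}+\sqrt{\frac{\log d_n}{n\phi(a_n)}}+\sqrt{\frac{\log N}{N\phi(h_K)}}.\tag{1}$$

Here $h_K,h_H,a_n$ are bandwidths, $\phi$ is the small ball probability and $d_n$ is a covering number. Boumahdi et al. (2023) treat the conditional density. The third and fourth terms of (1) are what the validation sample gives by itself, so (1) shows no benefit from the surrogate.

Another line of work uses predictions of the response as control variates (Rao et al. (1990), Robins et al. (1994), Angelopoulos et al. (2023)). The closest result is that of Sui et al. (2026), who obtain error bounds and asymptotic normality for a conditional functional at one point of $\mathbb R^d$. Hirata et al. (2026) treat distributional treatment effects, and Xia and Wainwright (2024) and Su et al. (2026) study gains in regression. We know of no exact uniform minimax constant for surrogate data.

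Our aim is to determine exactly what the surrogate is worth. Its accuracy is measured by a number $\tau\in[0,1]$, where $\tau=1$ imposes no restriction. Put $\theta=\tau+(1-\tau)n/N$, so that $n/\theta$ is the usual effective sample size. With known Hölder constant and exponent $A$, Theorem 4.1 replaces (1), for a new estimator, by

$$h^{A}+\sqrt{\frac{\theta\log n}{n\phi(h)}}+\frac{\log n}{n\phi(h)}.$$

Theorem 4.2, the main result, gives the minimax error $\delta_n$ with its exact constant. It assumes $A\le1$, regular small ball probabilities and, for predictors of bounded complexity, $\delta_n=o(\theta)$. Both $\tau$ and $n/N$ may tend to zero polynomially.

The exact error is not a function of the effective sample size alone. The sampling error of the $N$ units varies slowly with the threshold, whereas the validation error can renew itself about $1/\theta$ times. Their sum behaves like the maximum in the two-level random energy model of Derrida (1985), and it has the same phase transition.

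The kernel and the use of disjoint bumps in the lower bound come from Korostelev (1993) and Donoho (1994). The correction term is the classical difference estimator. The new parts are the two-level upper and lower bounds and the data-driven calibration.

Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 contains the results and their proofs. Section 5 computes the error in examples.

## 2. Model and Estimator of the Conditional Distribution Function

Let $(X_i,\widetilde Y_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,\widetilde Y,Y)\in\mathcal F\times\mathbb R^2$. The space $\mathcal F$ is separable, and its semi-metric $d$ satisfies the triangle inequality. All pairs $(X_i,\widetilde Y_i)$ are observed. The response $Y_i$ is observed for $i$ in a set $V$ of size $n$, chosen independently of the data. Limits are taken as $n\to\infty$, with any $N=N(n)\ge n$.

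The target is $F^x(y)=\mathbb P(Y\le y\mid X=x)$, and $\|\cdot\|$ is the supremum over $x\in S$ and $y\in\mathbb R$, for a given set $S\subset\mathcal F$. Suprema are assumed measurable. We write $\mathbf 1_y=\mathbf 1\{Y\le y\}$ and $\mathbf 1_B=\mathbf 1\{Y\in B\}$. For given $L,A>0$, put

$$\rho(x,z)=L\,d(x,z)^A,\qquad \phi_x(h)=\mathbb P(d(x,X)\le h),\qquad \phi(h)=\inf_{x\in S}\phi_x(h).$$

Let $M(r)$ be the largest number of points of $S$ with pairwise $\rho>r$. Counting disjoint balls gives

$$M(L(2h)^A)\le1/\phi(h).\tag{2}$$

### 2.1. Estimation with complete data

With complete data one averages $\mathbf 1_y$ with the weights $K=K_{x,\delta}(X)$, where $K_{x,\delta}(z)=(\delta-\rho(x,z))_+$. Define

$$I_x(\delta)=\mathbb EK^2,\qquad I(\delta)=\inf_{x\in S}I_x(\delta).$$

Since $K\rho(x,X)=\delta K-K^2$, the Hölder condition (A2) below gives

$$\big|\mathbb E[K(F^X(y)-F^x(y))]\big|\le\delta\,\mathbb EK-I_x(\delta).\tag{3}$$

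For $c\ge1$ and $0<r<\delta$, we also have

$$I(c\delta)\ge c^2I(\delta),\qquad (\delta-r)^2\phi\big((r/L)^{1/A}\big)\le I(\delta)\le\delta^2\phi\big((\delta/L)^{1/A}\big).\tag{4}$$

### 2.2. Estimation with surrogate data

For $a,b,\Lambda'\ge0$ and $\Lambda>0$, let

$$G(a,b,\Lambda,\Lambda')=\begin{cases}\sqrt{(a+b)(\Lambda+\Lambda')},& a\Lambda'\le b\Lambda,\\[2pt] \sqrt{a\Lambda}+\sqrt{b\Lambda'},& a\Lambda'>b\Lambda.\end{cases}\tag{5}$$

Fix $\beta>0$. For $t\in[0,1]$, put $\theta_t=t+(1-t)n/N$ and

$$\Gamma_t(\Lambda)=G\Big(\frac1N,\ t\Big(\frac1n-\frac1N\Big),\ \Lambda,\ \log\frac1{\theta_t}\Big)^2,\qquad \Lambda(r)=\log M(r)+\beta\log n.\tag{6}$$

The first two arguments of $G$ in (6) add up to $\theta_t/n$. Let $\mathcal G_J$ be the set of functions $\mathbb R\to[0,1]$ that are constant on each piece of some partition of $\mathbb R$ into at most $J$ intervals.

Fix a small $\epsilon>0$ and a pilot set $V_0\subset V$ of size $\lceil\epsilon n\rceil$. Let $\mathbb P_0,\mathbb P_1,\mathbb P_2$ be the averages over $V_0$, $V\setminus V_0$ and $\{1,\dots,N\}\setminus V_0$, whose sizes are $n_0,n_1,n_2$. Put

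$$\mathcal D=\{(1+\epsilon)^{-k}:k\in\mathbb N\}\cap[1/n,1],\qquad\mathcal T=\{0,1/n,\dots,1\}.$$

For $\delta\in\mathcal D$, fix a set $S_\delta\subset S$ of $M(\epsilon\delta)$ points with pairwise $\rho>\epsilon\delta$. By maximality, each point of $S$ is within $\rho\le\epsilon\delta$ of $S_\delta$.

**Calibration.** Call $(\delta,t)\in\mathcal D\times\mathcal T$ *admissible* if, for all $x\in S_\delta$ and $y\in\mathbb R$:

- **(C1)** $\delta\sqrt J\le\epsilon^2\theta_t$;
- **(C2)** $2\,\mathbb P_0K^2\ge(1+\epsilon^{1/3})\,\Gamma_t(\Lambda(\epsilon\delta))$;
- **(C3)** $\min_{g\in\mathcal G_J}\mathbb P_0[K^2(\mathbf 1_y-g(\widetilde Y))^2]\le(t/4+\epsilon\theta_t)\,\mathbb P_0K^2$.

Choose an admissible pair $(\hat\delta,\hat t)$ with the smallest $\delta$, breaking ties by a fixed rule.

**Prediction.** Fix $x\in S_{\hat\delta}$ and $K=K_{x,\hat\delta}(X)$. For $1\le l\le q=\lfloor1/(\epsilon\theta_{\hat t})\rfloor$, let $y_l$ be the quantile of order $l\epsilon\theta_{\hat t}$ of the distribution function $\mathbb P_0[K^2\mathbf 1_y]/\mathbb P_0K^2$. Let $g_l$ attain the minimum in (C3) at $y_l$. Put $y_0=-\infty$, $y_{q+1}=\infty$ and $g_0=0$.

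**Estimation.** For $y_l\le y<y_{l+1}$, set

$$\widehat F^x(y)=\frac{\mathbb P_2[Kg_l(\widetilde Y)]+\mathbb P_1[K(\mathbf 1_y-g_l(\widetilde Y))]}{\mathbb P_2K}.\tag{7}$$

At any other $x\in S$, use a nearest point of $S_{\hat\delta}$. The band has half-width $\hat r=(1+\epsilon)\hat\delta$. A ratio with zero denominator is read as $1/2$. If no pair is admissible, take $\widehat F=1/2$ and $\hat\delta=1$.

## 3. Assumptions

The law of $X$ is fixed. The conditional law of $(\widetilde Y,Y)$ and the number $\tau\in[0,1]$ may depend on $n$.

**(A1)** $\phi(h)>0$ for every $h>0$.

**(A2)** $|F^x(y)-F^z(y)|\le\rho(x,z)$ for all $x\in S$, $z\in\mathcal F$ and $y\in\mathbb R$.

**(A3)** For each $x\in S$ and $y\in\mathbb R$, there is $g\in\mathcal G_J$ such that, for all $z\in\mathcal F$,
$$4\,\mathbb E[(\mathbf 1_y-g(\widetilde Y))^2\mid X=z]\le\tau+D\rho(x,z),$$
where $D\ge0$ is a fixed constant.

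**(A4)** One of the following holds.

- **(a)** For each $\eta>0$ there is $S^\eta\subset S$ such that $\phi_x(h)\le(1+\eta)\phi(h)$ for all $x\in S^\eta$ and all sufficiently small $h$. Its packing numbers $M^\eta$ satisfy $\log M(r/2)\le(1+o(1))\log M^\eta(r)+O(1)$ as $r\to0$.
- **(b)** As $h\to0$, $\phi(ch)/\phi(h)\to\infty$ for every $c>1$, and $\log\phi(h/2)=O(|\log\phi(h)|)$.

We write $\mathcal P(\tau)$ for the class of models satisfying (A2) and (A3), and $\theta=\theta_\tau$.

**Remark 3.1.** For $\tau=1$, (A3) always holds with $g=1/2$. If $|Y-\widetilde Y|\le\varsigma$ and the density of $\widetilde Y$ given $X$ is at most $f^*$, it holds with $\tau=\min(1,2\varsigma f^*)$, $J=3$ and $D=0$. To see this, take $g=1,\frac12,0$ to the left of, on, and to the right of $[y-\varsigma,y+\varsigma]$. Assumption (A4) is used only for the exact constant. Case (a) is typical of finite-dimensional designs, and case (b) of diffusion-type curves.

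**Remark 3.2.** Assumption (A3) also follows from conditions on $u_z(\tilde y)=\mathbb P(Y\le y\mid X=z,\widetilde Y=\tilde y)$. Suppose that, for all $x,z,y$,

$$4\,\mathbb E[u_z(1-u_z)\mid X=z]\le\tau_0,\qquad \mathbb E[|u_z-u_x|\mid X=z]\le D_0\rho(x,z).$$

Suppose also that $u_x$ oscillates by at most $\omega\le1/4$ on each of $J$ intervals partitioning $\mathbb R$. For monotone $u_x$, $J=\lceil1/\omega\rceil$ suffices.

On each interval, take $g=\inf u_x$ if this is at most $1/2$, and $g=\sup u_x$ otherwise. Then $(u_x-g)^2\le4\omega u_x(1-u_x)$, whence

$$(u_z-g)^2\le4|u_z-u_x|+8\omega u_z(1-u_z).$$

So (A3) holds with $\tau=\min\{1,(1+8\omega)\tau_0\}$ and $D=16D_0$.

## 4. Results

### 4.1. Uniform almost complete consistency and the exact error

Throughout, $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $\beta$.

**Theorem 4.1.** *Assume (A1) and (A2).*

*(i) For all $n$ beyond a threshold depending only on $\beta$ and $\epsilon$, we have $\mathbb P(\|\widehat F-F\|>\hat r)\le n^{-\beta}$.*

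*(ii) Assume also (A3), with $J$ fixed. Let $h=h_n$ be any sequence such that*

$$r_n=h^A+\sqrt{\frac{\theta\log n}{n\phi(h)}}+\frac{\log n}{n\phi(h)}\longrightarrow0.$$

*There is a constant $C_0$ such that, for large $n$, $\|\widehat F-F\|\le\hat r\le C_0r_n$ with probability at least $1-n^{-\beta}$. In particular, $\|\widehat F-F\|=O_{a.co.}(r_n)$ if $\beta>1$.*

To state the main result, define

$$\delta_n=\inf\big\{\delta>0:\ 2I(\delta)\ge\Gamma_\tau(\Lambda(\delta))\big\}.\tag{8}$$

**Theorem 4.2.** *Assume (A1), (A4) and $A\le1$. Let $J=J_n\ge3$, and suppose that $\delta_n\sqrt J=o(\theta)$. Fix $\eta\in(0,1)$.*

*(i) If $\epsilon$ is small enough, depending only on $\beta$ and $\eta$, then for large $n$*

$$\inf_{\mathcal P(\tau)}\mathbb P\big(\|\widehat F-F\|\le\hat r\le(1+\eta)\delta_n\big)\ge1-n^{-\beta}.$$

*(ii) With the infimum taken over all estimators, even those that know $\tau$ and the law of $X$,*

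$$n^{\beta}\,\inf_{F^*}\,\sup_{\mathcal P(\tau)}\mathbb P\big(\|F^*-F\|\ge(1-\eta)\delta_n\big)\longrightarrow\infty.$$

**Remark 4.1.** Take $\tau=1$ and $h=a_n$ in Theorem 4.1. Conditions (A4) and (A5) of Metmous et al. (2021) imply $r_n\to0$ and $\log n=O(\log d_n)$. Hence $r_n$ is bounded by a multiple of just two of the five terms in (1). No smoothness in $y$, condition on $u$ or entropy condition is needed.

Their Hölder condition is read here as in their bias calculation, with the second point ranging over the values of $X$. If it holds only for $y$ in a compact set, round $Y$ up to the next point of that set, or to a fixed larger value if there is none. The rounded response satisfies (A2) and has the same distribution function on that set.

**Proof of Theorem 4.1:**

Lemma 4.2 below gives an event $\Omega$, determined by the pilot sample, of probability at least $1-n^{-\beta}/2$. By Lemma 4.3, on $\Omega$ the conditional probability of $\|\widehat F-F\|>\hat r$ is at most $n^{-\beta}/2$. This proves (i).

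By Lemma 4.4, $\hat\delta\le\delta$ on $\Omega$ whenever $(\delta,t)\in\mathcal D\times\mathcal T$ satisfies

$$t\ge\tau,\qquad\delta(\sqrt J+D)\le\epsilon^2\theta_t,\qquad 2I(\delta)\ge(1+2\epsilon^{1/3})\,\Gamma_t(\Lambda(\epsilon\delta)).\tag{9}$$

For (ii), take $\delta\in\mathcal D\cap[C_1r_n,2C_1r_n]$ with $C_1$ large, and put $C_2=(\sqrt J+D)/\epsilon^2$. Let $t$ be the smallest element of $\mathcal T$ with $t\ge\tau$ and $\theta_t\ge C_2\delta$. Then $1/n\le\theta_t\le\theta+2C_2\delta$. By (2), $M(\epsilon\delta)\le1/\phi(h)\le n$. Lemma 4.1 and (4) give

$$\Gamma_t(\Lambda(\epsilon\delta))\le(2+\beta)(\theta+2C_2\delta)\frac{\log n}n,\qquad 2I(\delta)\ge\frac{\delta^2\phi(h)}2.$$

Now $\delta^2\phi(h)\ge\max(C_1^2\theta,C_1\delta)(\log n)/n$. So (9) holds when $C_1$ is large enough. ∎

**Proof of Theorem 4.2:**

It suffices to obtain the factors $(1+\eta)^4$ and $(1-\eta)^2$. By monotonicity, the inequality in (8) holds for $\delta>\delta_n$ and fails for $\delta<\delta_n$. Hence

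$$4\delta_n^2\ge I(2\delta_n)\ge\beta\theta\,(\log n)/(2n).$$

Since $\delta_n=o(\theta)$, it follows that $\delta_n\to0$, $n\delta_n\to\infty$ and $n\theta\to\infty$. Let $0<c<c'$ be fixed.

- Under (A4)(a), $\Lambda(c\delta_n)\sim\Lambda(\delta_n)$. This remains true with $M^\eta$ in place of $M$ on the left.
- Under (A4)(b), (4) gives $I(c\delta_n)=o(I(c'\delta_n))$. It also gives $\phi((2\delta_n/L)^{1/A})\ge1/n$ for large $n$. By (2) and the second part of (A4)(b), $\Lambda(c\delta_n)\asymp\log n$. Therefore $\Gamma_\tau(\Lambda(c\delta_n))\asymp\theta(\log n)/n$.

*(i)* Let $2\epsilon^{1/3}\le\eta$ and $t=\lceil n\tau\rceil/n$. Put $\delta'=(1+\eta)\delta_n$, and take $\delta\in\mathcal D\cap[(1+\eta)\delta',(1+\eta)^2\delta']$. The first two conditions of (9) hold for large $n$. Lemma 4.1 allows $\Gamma_t$ to be replaced by $\Gamma_\tau$ up to a factor $1+o(1)$.

In case (a),

$$2I(\delta)\ge(1+\eta)^2\,\Gamma_\tau(\Lambda(\delta'))\sim(1+\eta)^2\,\Gamma_t(\Lambda(\epsilon\delta)).$$

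In case (b), $I(\delta)/\Gamma_t(\Lambda(\epsilon\delta))\to\infty$. So (9) holds in both cases, and $\hat r\le(1+\eta)^4\delta_n$ on $\Omega$. Lemmas 4.2 and 4.3 complete the proof of (i).

*(ii)* Put $\delta'=(1-\eta)\delta_n$ and $\delta=(1-\eta)\delta'$. In case (a), take $M^\eta(2\delta)$ points of $S^\eta$ with pairwise $\rho>2\delta$. Since $I_x(\delta)=\int_0^\delta2(\delta-r)\mathbb P(\rho(x,X)\le r)\,dr$, each of them satisfies

$$2I_x(\delta)\le2(1+\eta)I(\delta)\le(1-\eta^2)(1-\eta)\,\Gamma_\tau(\Lambda(\delta')).$$

For large $n$, this is at most $(1-\eta)\Gamma_\tau(\log M^\eta(2\delta)+\beta\log n)$.

In case (b), take a single point with $I_x(\delta)\le2I(\delta)$. Then $I_x(\delta)=o(I(\delta'))=o(\Gamma_\tau(\beta\log n))$. Lemma 4.5 applies in both cases. ∎

**Corollary 4.1.** *Under the assumptions of Theorem 4.2 with $\beta=1$, the series $\sum_n\sup_{\mathcal P(\tau)}\mathbb P(\|F^*-F\|>c\,\delta_n)$ converges for some estimator if $c>1$. It diverges for every estimator if $c<1$.*

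**Proof:**

Divergence follows from Theorem 4.2(ii). For $\beta>1$ we have $\Gamma_\tau(\beta\Lambda)\le\beta\Gamma_\tau(\Lambda)$, so (4) gives $\delta_n(\beta)\le\sqrt\beta\,\delta_n(1)$. Apply Theorem 4.2(i) with $\beta$ close to $1$. ∎

### Auxiliary results

Below, $C$ denotes constants depending only on $\beta$. We use Bernstein's inequality in the following form. A sum of independent centred variables bounded by $R$, with total variance $v$, exceeds $\sqrt{2vs}+Rs$ in absolute value with probability at most $2e^{-s}$.

**Lemma 4.1.** *Let $a+b>0$. Then*

$$G=\max_{\substack{s,s'\ge0,\ s\le\Lambda\\ s+s'\le\Lambda+\Lambda'}}\big(\sqrt{as}+\sqrt{bs'}\big)=\min_{0\le c\le1}\Big\{(1-c)\sqrt{a\Lambda}+\sqrt{(c^2a+b)(\Lambda+\Lambda')}\Big\}.\tag{10}$$

*Consequently, $G$ is continuous and nondecreasing in each argument, and*

$$(a+b)\Lambda\le G^2\le(a+b)(\Lambda+\Lambda').$$

*If $\Lambda'=O(\Lambda)$, then changing $a,b$ by $o(a+b)$ and $\Lambda,\Lambda'$ by $o(\Lambda)$ multiplies $G$ by $1+o(1)$.*

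**Proof:**

Write $\sqrt{as}=(1-c)\sqrt{as}+c\sqrt{as}$. By the Cauchy–Schwarz inequality, every term of the maximum is at most every term of the minimum.

If $a\Lambda'\le b\Lambda$, both equal (5) at $c=1$ and $(s,s')=(a,b)(\Lambda+\Lambda')/(a+b)$. Otherwise, both equal (5) at $c^2=b\Lambda/(a\Lambda')$ and $(s,s')=(\Lambda,\Lambda')$.

The last assertion follows from uniform continuity on compact sets, because $G^2$ is homogeneous of degree one in $(a,b)$ and in $(\Lambda,\Lambda')$. ∎

**Lemma 4.2.** *For large $n$, there is an event $\Omega$ of probability at least $1-n^{-\beta}/2$ on which the following holds. For all $\delta\in\mathcal D$, $x\in S_\delta$, intervals $B$ and $g\in\mathcal G_J$, the function $f=K^2(\mathbf 1_B-g(\widetilde Y))^2$ satisfies*

$$\mathbb Ef\le(1+\epsilon)\mathbb P_0f+R_\delta,\qquad\mathbb P_0f\le(1+\epsilon)\mathbb Ef+R_\delta,\qquad R_\delta=\frac{C\delta^2J\Lambda(\epsilon\delta)}{\epsilon^2n}.\tag{11}$$

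**Proof:**

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al. (2005), Theorem 5.1). For a class of sets $H$ with shatter coefficients $\Pi(k)$, each of the quantities

$$\sup_H\frac{\mathbb P(H)-\mathbb P_0(H)}{\sqrt{\mathbb P(H)}},\qquad\sup_H\frac{\mathbb P_0(H)-\mathbb P(H)}{\sqrt{\mathbb P_0(H)}}$$

exceeds $e$ with probability at most $4\Pi(2n_0)\exp(-n_0e^2/4)$, for any level $e>0$.

Fix $\delta$ and $x$, and consider the sets $\{f>r\}$. On $k$ points, the interval $B$ gives at most $(k+1)^2$ patterns, and the partition defining $g$ gives at most $(k+1)^{J-1}$. Together they form at most $2J$ groups. Within each group, $\{f>r\}$ is an upper level set of $K$. Thus $\Pi(k)\le(k+1)^{3J+1}$.

Take $e^2=CJ\Lambda(\epsilon\delta)/n_0$. Since $\Lambda(\epsilon\delta)\ge\beta\log n$ and $|\mathcal D|\le n$, a union bound over $\delta$ and $x$ costs at most $n^{-\beta}/2$. On the remaining event, the arithmetic–geometric mean inequality gives $\mathbb P(H)\le(1+\epsilon)\mathbb P_0(H)+e^2/\epsilon$, and the same with $\mathbb P$ and $\mathbb P_0$ exchanged. Integrate over $r\in[0,\delta^2]$. ∎

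**Lemma 4.3.** *Assume (A1) and (A2). For large $n$, on $\Omega$, the probability of $\|\widehat F-F\|>\hat r$ given the pilot sample is at most $n^{-\beta}/2$.*

**Proof:**

We may assume that an admissible pair exists. Condition on the pilot sample and fix $x\in S_{\hat\delta}$. Within this proof, write

$$\delta=\hat\delta,\quad t=\hat t,\quad\theta=\theta_t,\quad\Lambda=\Lambda(\epsilon\delta),\quad\Lambda'=\log(1/\theta),\quad\Gamma=\Gamma_t(\Lambda),\quad I=I_x(\delta).$$

Let $a,b$ be the first two arguments of $G$ in (6), and put $Q(B)=\mathbb E[K^2\mathbf 1_B]/I$ and $\sigma=\sqrt{I\theta\Lambda/n}$. By (C1), $\theta\ge\delta\ge1/n$, so $\Lambda'\le C\Lambda$.

By (C1), (C2) and $\Gamma\ge\theta\Lambda/n$, we have $R_\delta\le C\epsilon^2\theta\,\mathbb P_0K^2$. Then (11) gives $|I/\mathbb P_0K^2-1|\le2\epsilon$, and

$$2I\ge(1+\tfrac12\epsilon^{1/3})\Gamma,\qquad Q((y_l,y_{l+1}))\le C\epsilon\theta,\qquad\mathbb E[K^2(\mathbf 1_{y_l}-g_l)^2]\le(t/4+C\epsilon\theta)I.\tag{12}$$

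It follows that $\sigma\le\sqrt{I\Gamma}$ and $\delta\Lambda/n\le2\epsilon^2\sigma$.

For $y_l\le y<y_{l+1}$, define

$$T_1(y)=(\mathbb P_2-\mathbb E)[K(\mathbf 1_y-F^x(y))],\qquad T_2(y)=(\mathbb P_1-\mathbb P_2)[K(\mathbf 1_y-g_l)].$$

These involve unobserved responses and serve only in the analysis. Both vanish at $y=-\infty$. From (7) and (3),

$$\mathbb P_2K\cdot|\widehat F^x(y)-F^x(y)|\le|T_1(y)+T_2(y)|+\delta\,\mathbb EK-I.\tag{13}$$

*Step 1: increments.* The measure $\nu(B)=\mathbb E[K\mathbf 1_B]$ has mass at most $\delta$. Choose at most $n$ points whose open gaps have $\nu$-mass at most $\delta/n$. These points and gaps generate at most $(2n+1)^2$ intervals. Every interval $B$ lies between two of them, $B^-\subset B\subset B^+$, with $\nu(B^+\setminus B^-)\le2\delta/n$ and $B^-$ possibly empty.

Apply Bernstein's inequality to this finite family with $s=2\Lambda+3\log n$. With probability at least $1-e^{-2\Lambda}$, for all intervals $B$ and $k=1,2$,

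$$|(\mathbb P_k-\mathbb E)K\mathbf 1_B|\le C\sqrt{\Lambda IQ(B)/n_k}+C\delta\Lambda/n.$$

Since $n_1\ge n/2$ and $n_2\ge N/2\ge n/(2\theta)$, this gives

$$|(\mathbb P_2-\mathbb E)K\mathbf 1_B|\le C\sigma\big(\sqrt{Q(B)}+\epsilon^2\big),\qquad|(\mathbb P_1-\mathbb E)K\mathbf 1_B|\le C\sigma\big(\sqrt{Q(B)/\theta}+\epsilon^2\big).\tag{14}$$

By (A2), $F^x(y')-F^x(y)\le Q((y,y'])+2\delta$ for $y<y'$. Hence

$$|T_1(y')-T_1(y)|\le C\sigma\big(\sqrt{Q((y,y'])}+\epsilon^2\big).\tag{15}$$

By (12), (14) and (15), each of $T_1,T_2$ stays within $C\sqrt\epsilon\,\sigma$ of its value at $y_l$ throughout $[y_l,y_{l+1})$.

*Step 2: the coarse level.* We have

$$\operatorname{Var}T_1(y)\le I(\tfrac14+\delta^2)/n_2\le I(a+C\epsilon\theta/n)/4.$$

Take at most $1/\epsilon$ points whose open gaps have $Q$-mass at most $\epsilon$. Apply Bernstein's inequality at these points with $s=(1+\epsilon)\Lambda$, and use (15) between them. Outside an event of probability $(2/\epsilon)e^{-(1+\epsilon)\Lambda}$,

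$$\sup_y|T_1(y)|\le\sqrt{Ia\Lambda/2}+C\sqrt\epsilon\,\sigma.\tag{16}$$

*Step 3: the fine level.* For square-integrable $f,f'$, the sample of $\mathbb P_1$ is contained in that of $\mathbb P_2$, so

$$\operatorname{Cov}(\mathbb P_2f,(\mathbb P_1-\mathbb P_2)f')=0,\qquad\operatorname{Var}((\mathbb P_1-\mathbb P_2)f')=(1/n_1-1/n_2)\operatorname{Var}f'.$$

Also $1/n_1-1/n_2\le(1+C\epsilon)(1/n-1/N)$. Let $c$ attain the minimum in (10). Then $cT_1(y_l)+T_2(y_l)$ is a sum of independent centred terms bounded by $C\delta/n$. By (12), its variance is at most $I(c^2a+b+C\epsilon\theta/n)/4$.

Apply Bernstein's inequality with $s=(1+\epsilon)\Lambda+\Lambda'$ at the $q\le e^{\Lambda'}/\epsilon$ points $y_l$. Outside an event of probability $(2/\epsilon)e^{-(1+\epsilon)\Lambda}$,

$$\max_l|cT_1(y_l)+T_2(y_l)|\le\sqrt{I(c^2a+b)(\Lambda+\Lambda')/2}+C\sqrt\epsilon\,\sigma.\tag{17}$$

*Step 4: conclusion.* Write $T_1+T_2=(1-c)T_1+(cT_1+T_2)$. Combine (16), (17), Step 1 and (10), and use (14) with $B=\mathbb R$. This gives

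$$\sup_y|T_1+T_2|+\delta\,|(\mathbb P_2-\mathbb E)K|\le(1+C\sqrt\epsilon)\sqrt{I\Gamma/2}<I.$$

The last inequality follows from (12), since $\sqrt\epsilon=o(\epsilon^{1/3})$ as $\epsilon\to0$. The right side of (13) is therefore less than $\delta\,\mathbb P_2K$. So $\mathbb P_2K>0$ and $\sup_y|\widehat F^x(y)-F^x(y)|\le\delta$.

Summed over the $n^{-\beta}e^\Lambda$ points of $S_\delta$, the exceptional probabilities are at most $(1+4/\epsilon)n^{-\beta(1+\epsilon)}\le n^{-\beta}/2$. By (A2), passing from $S_\delta$ to $S$ adds at most $\epsilon\delta$. ∎

**Lemma 4.4.** *Under (A3), every pair in $\mathcal D\times\mathcal T$ satisfying (9) is admissible on $\Omega$.*

**Proof:**

Condition (C1) is immediate. By (9), $R_\delta\le C\epsilon^2\theta_tI_x(\delta)$. So (11) gives $I_x(\delta)\le(1+2\epsilon)\mathbb P_0K^2$, and (C2) follows.

For the function $g$ of (A3), we have $\mathbb E[K^2(\mathbf 1_y-g)^2]\le(t+\epsilon^2\theta_t)I_x(\delta)/4$. By (11),

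$$\mathbb P_0[K^2(\mathbf 1_y-g)^2]\le\big\{(1+3\epsilon)t/4+C\epsilon^2\theta_t\big\}\mathbb P_0K^2.$$

Since $t\le\theta_t$, this implies (C3). ∎

**Lemma 4.5.** *Let $A\le1$, $J\ge3$, $\eta\in(0,1)$, $n\theta\ge1$ and $\delta=o(\theta)$. Let $x_1,\dots,x_{M_n}\in S$ have pairwise $\rho>2\delta$, and put $\Lambda=\log M_n+\beta\log n$. If $2I_{x_j}(\delta)\le(1-\eta)\Gamma_\tau(\Lambda)$ for all $j$, then*

$$n^\beta\inf_{F^*}\sup_{\mathcal P(\tau)}\mathbb P(\|F^*-F\|\ge\delta)\longrightarrow\infty.$$

**Proof:**

It suffices to show that every subsequence has a further subsequence along which this holds.

*Step 1: parameters.* Put

$$m=\max\{1,\lfloor1/(\theta\log n)\rfloor\},\qquad p=1-m\tau,\qquad\tilde a=p/N,\qquad\tilde b=\tau/n.$$

Then $m\tau\le\max(\tau,1/\log n)$ and $\log m=\log(1/\theta)+o(\Lambda)$. We may assume that $\tau$ converges, and we claim that

$$\tilde a+\tilde b\sim\theta/n,\qquad\Gamma_\tau(\Lambda)\sim G(\tilde a,\tilde b,\Lambda,\log m)^2.$$

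If $\tau\to0$, then $\tilde a,\tilde b$ differ from the arguments in (6) by $o(1/N)$, and Lemma 4.1 applies. Otherwise $m=1$ eventually, $\tilde a+\tilde b=\theta/n$, and both sides of the second relation are equivalent to $\theta\Lambda/n$.

We may also assume that $(\tilde a,\tilde b)\,n/\theta\to(\bar a,\bar b)$ and $(\log m)/\Lambda\to\lambda<\infty$. Put $\bar G=G(\bar a,\bar b,1,\lambda)$, so that $\Gamma_\tau(\Lambda)\sim\bar G^2\theta\Lambda/n$. By (10), $\bar G=\sqrt{\bar as}+\sqrt{\bar bs'}$ for some $s\le1$ and $s'\ge0$ with $s+s'\le1+\lambda$. Set

$$w=\sqrt{\bar as}/\bar G,\qquad w'=\sqrt{\bar bs'}/\bar G=1-w.$$

If $w>0$, then $\theta=O(p)$. If $w'>0$, then $\theta=O(\tau)$. Hence $w\delta/p\to0$ and $w'\delta/\tau\to0$. Terms with a zero factor $w$ or $w'$ are read as zero.

*Step 2: models.* Cut $[0,1]$ into consecutive intervals $E_-,E_1,\dots,E_m,E_+$. The outer two have length $p/2$. Each block $E_k$ has length $\tau$ and midpoint $e_k$.

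Let $\xi_{jk}$, for $1\le j\le M_n$ and $0\le k\le m$, be independent uniform signs. Put $K_j=K_{x_j,\delta}$ and $v_k=\sum_j\xi_{jk}K_j$. Since $A\le1$, $\rho$ is a semi-metric, and the $K_j$ have disjoint supports. If $K_j(z)>0$ and $K_{j'}(z')>0$ with $j\ne j'$, then $K_j(z)+K_{j'}(z')\le\rho(z,z')$. Therefore $|v_k(z)-v_k(z')|\le\rho(z,z')$ for all $z,z'$.

Given $X=z$, generate the data as follows.

- The surrogate has density $1+2wv_0(z)/p$ on $E_-$, density $1-2wv_0(z)/p$ on $E_+$, and density $1$ on the blocks.
- If $\widetilde Y\in E_-\cup E_+$, then $Y=\widetilde Y$.
- If $\widetilde Y\in E_k$, then $Y$ falls in the left half of $E_k$ with probability $\frac12(1+2w'v_k(z)/\tau)$, and otherwise in the right half. It is uniform within that half.

For $y\in[0,1]$, this gives

$$F^z(y)=y+wv_0(z)\psi_0(y)+w'\sum_{k=1}^mv_k(z)\psi_k(y).$$

Here $\psi_0$ is the trapezoid equal to $1$ on the blocks, and $\psi_k$ is the tent on $E_k$ with $\psi_k(e_k)=1$. Thus (A2) holds, and

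$$F^{x_j}(e_k)=e_k+\delta(w\xi_{j0}+w'\xi_{jk}).\tag{18}$$

For $y\in E_k$, take $g=1,\frac12,0$ to the left of, on, and to the right of $E_k$. Its squared prediction error is $\tau/4$. For other $y$, the function $g=\mathbf 1_{(-\infty,y]}$ has zero error. So (A3) holds even with $D=0$.

*Step 3: information on the signs.* Condition on all the $X_i$ and on the label of each $\widetilde Y_i$, which is either "outer" or the index of its block. The law of these variables does not depend on $\xi$. Up to ancillary uniform variables, the remaining data form independent groups, one for each sign.

- Group $(j,0)$ records the side of each outer unit with $K_j(X_i)>0$. Put $\pi_i=2wK_j(X_i)/p$.
- Group $(j,k)$, $k\ge1$, records the half containing $Y_i$ for each validated unit of block $k$ with $K_j(X_i)>0$. Put $\pi_i=2w'K_j(X_i)/\tau$.

Given $\xi_{jk}=\pm1$, the group consists of independent signs $\varepsilon_i$ with means $\pm\pi_i$. Denote its law by $P_\pm$, and put $W_{jk}=\frac12\sum_i\pi_i^2$. The $\pi_i$ tend to zero uniformly.

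Let $\omega_{jk}=\sum_\varepsilon\min(P_+,P_-)(\varepsilon)$, and let $\mathbb E_0$ be expectation under uniform signs. By Jensen's inequality,

$$\omega_{jk}=\prod_i\sqrt{1-\pi_i^2}\ \ \mathbb E_0\exp\Big(-\Big|\sum_i\varepsilon_i\operatorname{artanh}\pi_i\Big|\Big)\ge\exp\big\{-(1+o(1))W_{jk}-2\sqrt{W_{jk}}\big\}.$$

Averaging over the covariates and labels gives, for $k\ge1$,

$$\mathbb EW_{j0}=\frac{2w^2I_{x_j}(\delta)}{\tilde a}\le(1-\eta+o(1))s\Lambda,\qquad\mathbb EW_{jk}=\frac{2w'^2I_{x_j}(\delta)}{\tilde b}\le(1-\eta+o(1))s'\Lambda.$$

All these variables have variance $o(\Lambda)$. Call $(j,0)$ *good* if $\omega_{j0}\ge\omega_0$, and call $(j,k)$ *good* if $\omega_{jk}\ge\omega_1$, where

$$\omega_0=e^{-(1-\eta)s\Lambda-\eta\Lambda/4},\qquad\omega_1=e^{-(1-\eta)s'\Lambda-\eta\Lambda/4}.$$

By Chebyshev's inequality, each pair is good with probability $1-o(1)$, uniformly. By Markov's inequality, with probability tending to one, at least half of the indices $j$ have $(j,0)$ good and at least $m/2$ good blocks. We work on this event.

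*Step 4: erasures.* Independently in each group, given the sign and the data $\varepsilon$, declare the sign *erased* with probability $\min(P_+,P_-)(\varepsilon)/P_{\xi_{jk}}(\varepsilon)$. The erasures are independent, with probabilities $\omega_{jk}$. Given the data and all these declarations, the erased signs are independent and uniform.

Suppose that $\xi_{j0}$ and $\xi_{jk}$ are both erased for some $j$ and some $k\ge1$. By (18), $F^{x_j}(e_k)$ then takes each of the values $e_k\pm\delta$ with conditional probability at least $1/4$. So any estimator has error at least $\delta$ with conditional probability at least $1/4$.

Use $1-e^{-r/2}\ge\frac14\min(1,r)$. For each index $j$ retained in Step 3, such a double erasure has probability at least

$$\tfrac14\,\omega_0\min(1,m\omega_1)\ge e^{-(1-\eta/3)\Lambda}$$

for large $n$, because $s\le1$ and $s+s'\le1+\lambda$. These events are independent in $j$, and $M_ne^{-\Lambda}=n^{-\beta}$. The error probability, averaged over $\xi$, is therefore at least

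$$\frac{1-o(1)}{16}\min\big(1,\ n^{-\beta}e^{\eta\Lambda/3}\big).$$

Multiplied by $n^\beta$, this tends to infinity. ∎

### 4.2. The conditional quantile estimator

For $\alpha\in(0,1)$, let $q_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\}$, and define $\hat q_\alpha(x)$ in the same way from $\widehat F^x$.

**(A5)** There are $f_*,\varsigma>0$ such that, for each $x\in S$, $F^x$ has a density at least $f_*$ on $[q_\alpha(x)-\varsigma,q_\alpha(x)+\varsigma]$.

**Corollary 4.2.** *Under (A5) and the assumptions of Theorem 4.1(ii) with $\beta>1$,*

$$\sup_{x\in S}|\hat q_\alpha(x)-q_\alpha(x)|=O_{a.co.}(r_n).$$

*Under (A5) and the assumptions of Theorem 4.2(i), for large $n$, this supremum is at most $(1+\eta)\delta_n/f_*$ with probability at least $1-n^{-\beta}$.*

**Proof:**

Suppose that $\|\widehat F-F\|\le r<f_*\varsigma$. Then $\widehat F^x(q_\alpha+r/f_*)\ge\alpha$, and $\widehat F^x(y)<\alpha$ for $y<q_\alpha-r/f_*$. Hence $|\hat q_\alpha-q_\alpha|\le r/f_*$. ∎

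## 5. Examples

In this section $A\le1$ and $J\ge3$ is fixed.

**Polynomial small balls.** Suppose that $\phi(h)\sim f_0h^\gamma$, that $S$ has box dimension $\kappa$, and that (A4)(a) holds. This covers a semi-metric built on $\gamma$ coordinates with a continuous positive density, with $S$ a ball in those coordinates. Integration gives

$$I(\delta)\sim\frac{2A^2f_0}{(\gamma+A)(\gamma+2A)}\,\delta^2(\delta/L)^{\gamma/A}.$$

Theorem 4.2 applies when $\theta\gg(\log n/n)^{A/(A+\gamma)}$, and then

$$\delta_n\sim L^{\frac\gamma{2A+\gamma}}\left\{\frac{(\gamma+A)(\gamma+2A)}{4A^2f_0}\,\Gamma_\tau(\Lambda)\right\}^{\frac A{2A+\gamma}},\qquad\Lambda=\frac{\kappa\log(n/\theta)}{2A+\gamma}+\beta\log n.\tag{19}$$

For $\gamma=\kappa=\theta=1$, $f_0=2$ and $\beta\to0$, this is the constant of Korostelev (1993) with noise variance $1/4$. For fixed $\tau>0$, we have $\Gamma_\tau(\Lambda)\sim\theta\Lambda/n$. The surrogate then multiplies the minimax error by exactly $\theta^{A/(2A+\gamma)}$ in the limit.

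**The phase transition.** In the same setting, let $N\sim n^{1+\varrho}$ with $0<\varrho<A/(A+\gamma)$. Let $\tau=kn/N$ with $k\ge0$ fixed, and put $\lambda=\beta+\kappa(1+\varrho)/(2A+\gamma)$. Then (19) holds with

$$\Gamma_\tau(\Lambda)\sim\frac{\log n}N\times\begin{cases}(\sqrt\lambda+\sqrt{k\varrho})^2,&k<\varrho/\lambda,\\[2pt](1+k)(\lambda+\varrho),&k\ge\varrho/\lambda.\end{cases}$$

At the same confidence level, a complete sample of the effective size $n/\theta$ would give the factor $(1+k)\lambda$. This is strictly smaller for every $k>0$. For $k=0$, a polynomially small fraction of validated responses gives the same error as all $N$ responses, constant included.

**The limit of the gain.** Still with $\phi(h)\sim f_0h^\gamma$, Theorem 4.1 gives, for all $N$ and $\tau$, the rate

$$(\theta\log n/n)^{A/(2A+\gamma)}+(\log n/n)^{A/(A+\gamma)}.$$

If $D>0$, the second term cannot be removed, so (19) cannot hold without a lower restriction on $\theta$.

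To prove this, let $\delta=c(\log n/n)^{A/(A+\gamma)}$, and choose $x$ with $\mathbb EK=O(\delta^{1+\gamma/A})$. Take $\widetilde Y$ uniform on $[0,1]$ and independent of $X$, and let

$$Y=\mathbf 1\{\widetilde Y>\tfrac12\pm c'K\},\qquad c'=\min(1,D/4).$$

Both models lie in $\mathcal P(0)$, and their values of $F^x(0)$ differ by $2c'\delta$. The two observed samples coincide with probability $(1-2c'\mathbb EK)^n$, which is at least $n^{-\beta/2}$ for small $c$. So under one of the models, any estimator has error at least $c'\delta$ with probability at least $n^{-\beta/2}/2$.

**Exponential small balls.** If $-\log\phi(h)\sim ch^{-\nu}$, then (A4)(b) holds. For $\theta\gg(\log n)^{-A/\nu}$, (4) and (8) give

$$\delta_n\sim L(c/\log n)^{A/\nu}.$$

An example is Brownian motion on $[0,1]$ in the supremum norm, with $S$ bounded in the Cameron–Martin space, $\nu=2$ and $c=\pi^2/8$ (Li and Shao (2001)). Here a surrogate of fixed accuracy $\tau>0$ brings no first-order gain, however large $N$ is.

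## 6. Conclusion

Under the conditions of Theorem 4.2, equation (8) gives the exact uniform minimax error for surrogate data. The estimator (7) and its band approach this error without knowledge of $\tau$ or of the design. The estimator does require $L$ and $A$, and its calibration is asymptotic; we have not studied its numerical performance. The exact constant is not determined here when $\theta=O(\delta_n)$, or when the validation sample is selected using the data.

## REFERENCES

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference, Science, Vol. 382, pp. 669–674.

Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design, Journal of Statistical Planning and Inference, Vol. 123, pp. 225–242.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances, ESAIM: Probability and Statistics, Vol. 9, pp. 323–375.

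Boumahdi, M., Ouassou, I. and Rachdi, M. (2023). Conditional density function for surrogate scalar response, Statistics in Transition new series, Vol. 24, No. 3, pp. 117–137.

Chagny, G. and Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, Electronic Journal of Statistics, Vol. 8, pp. 2352–2404.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies, Journal de Physique Lettres, Vol. 46, pp. 401–407.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery, Probability Theory and Related Fields, Vol. 99, pp. 145–170.

Ferraty, F., Laksaci, A., Tadj, A. and Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables, Journal of Statistical Planning and Inference, Vol. 140, pp. 335–352.

Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*, Springer.

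Gaïffas, S. (2007). Sharp estimation in sup norm with random design, Statistics and Probability Letters, Vol. 77, pp. 782–794.

Hirata, T., Byambadalai, U., Oka, T. and Yasui, S. (2026). Efficient inference for distributional treatment effects with partially observed outcomes, arXiv:2611.35570.

Ibrahim, F., Hajj Hassan, A., Demongeot, J. and Rachdi, M. (2020). Regression model for surrogate data in high dimensional statistics, Communications in Statistics – Theory and Methods, Vol. 49, pp. 3206–3227.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant, Theory of Probability and Its Applications, Vol. 38, pp. 737–743.

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, Bernoulli, Vol. 5, pp. 1099–1118.

Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: Inequalities, small ball probabilities and applications, Handbook of Statistics, Vol. 19, pp. 533–597.

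Metmous, I., Attouch, M. K., Mechab, B. and Merouan, T. (2021). Nonparametric estimation of the conditional distribution function for surrogate data by the regression model, Applications and Applied Mathematics, Vol. 16, No. 1, pp. 55–74.

Rao, J. N. K., Kovar, J. G. and Mantel, H. J. (1990). On estimating distribution functions and quantiles from survey data using auxiliary information, Biometrika, Vol. 77, pp. 365–375.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed, Journal of the American Statistical Association, Vol. 89, pp. 846–866.

Su, J., Zhou, Y. and Huang, J. (2026). Prediction-powered regression via calibration: Beyond the supervised minimax benchmark, arXiv:2611.30976.

Sui, Y., Zhou, J., Zhou, H. and Dai, X. (2026). Prediction-powered conditional inference, arXiv:2603.05575.

Wang, Q. (2006). Nonparametric regression function estimation with surrogate data and validation sampling, Journal of Multivariate Analysis, Vol. 97, pp. 1142–1161.

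Xia, E. and Wainwright, M. J. (2024). Prediction aided by surrogate training, arXiv preprint.
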